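# Mathematical Programs with Complementarity Constraints: How small must the smoothing parameter be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program P with complementarity constraints $r_is_i=0$, $r_i,s_i\ge0$, is often replaced by a smoothed program $P_\tau$ with $r_is_i=\tau$. Bouza and Still proved that generically the solutions converge with rate $O(\sqrt\tau)$, without a bound on how small $\tau$ must be. We give such bounds for programs on a ball whose data are arbitrary $C^3$-functions perturbed by Gaussian polynomials of degree two. We assume that the equations and complementarity pairs together do not outnumber the variables, and that nearly feasible points stay away from the boundary of the ball.

Let $N$ bound the dimensions, the $C^3$-norms and the inverse noise level. With high probability, an inverse polynomial $\tau$ yields the optimal value and the global minimizer to inverse polynomial accuracy. Also with high probability, the global minimizer is nondegenerate with a margin $\kappa$, where $\log(1/\kappa)=N^{o(1)}$, and the error is at most $\sqrt{\tau/\kappa}$ for all $\tau\le\kappa$. An inverse polynomial margin is impossible in general, even for affine unperturbed data. For local minimizers and for the feasible set, an exponentially small $\tau$ can be necessary.

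**Keywords:** complementarity constraints, smoothing method, genericity, smoothed analysis, rate of convergence.

**MSC Subject Classification:** Primary 90C33; Secondary 90C31, 90C26, 65K05.

## 1. Introduction

On the ball $X=\{x\in\mathbb R^n\mid\|x\|\le2\}$ we consider the program

$$\text{P:}\quad\min_{x\in X} f(x)\quad\text{s.t.}\quad\begin{array}{ll}h_l(x)=0,&l=1,\dots,p,\\ g_j(x)\ge0,&j=1,\dots,q,\\ r_i(x)s_i(x)=0,\ \ r_i(x),s_i(x)\ge0,&i=1,\dots,m.\end{array}$$

The smoothing method replaces P by the program $P_\tau$ in which the products equal $\tau>0$. We write $\mathcal F,\mathcal F_\tau$ for the feasible sets, $\varphi,\varphi_\tau$ for the optimal values and $\bar x,\bar x_\tau$ for global minimizers.

Bouza and Still [3] proved $\|\bar x_\tau-\bar x\|=O(\sqrt\tau)$ for sufficiently small $\tau$ under the conditions MPEC-LICQ, MPEC-SC and MPEC-SOC, which hold generically. This leaves open whether a moderate number of digits in $\tau$ is enough. The set $\mathcal F$ has $2^m$ branches, each of which may have exponentially many components. Even in a generic program, some of these can be exponentially close to appearing or vanishing.

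We study the question in the following model. Denote $f$ by $F_0$ and the constraint functions by $F_1,\dots,F_M$, where $M=p+q+2m$. Let

$$F_k(x)=F_k^0(x)+b_k+\sum_jA_{kj}x_j+\sum_{i\le j}Q_{kij}x_ix_j.\tag{1}$$

The $F^0_k$ are arbitrary $C^3$-functions whose values and derivatives up to order three are bounded by $L$ on $X$. The coefficients $b,A,Q$ are independent centered Gaussians with standard deviation $\sigma\in(0,1]$. We put

$$N=n+M+L+1/\sigma\qquad\text{and assume}\qquad p+m\le n.$$

The letters $C,c$ denote positive universal constants. The first two results concern feasible programs that satisfy a compactness condition (*confined* programs, see Section 2).

- **Approximation needs logarithmically many digits** (Theorem 4.1). Let $\theta\le N^{-C}$. Except with probability $\theta$, every $\tau\le\theta^{168}$ gives $|\varphi_\tau-\varphi|\le\theta$ and $\|\bar x_\tau-\bar x\|\le\theta$.
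- **The rate $\sqrt\tau$ sets in after $N^{o(1)}$ digits** (Theorem 5.1). Let $\log(1/\kappa)=\exp\big(C\sqrt{\log(q+m+2)}\big)\log(N/\delta)$. Except with probability $\delta$, the three generic conditions hold at $\bar x$ with margin $\kappa$, and the error is at most $\sqrt{\tau/\kappa}$ for $\tau\le\kappa$.
- **The margin is not inverse polynomial** (Theorem 6.1). There are programs with affine $F_k^0$ in which, with probability tending to one, an inactive constraint at $\bar x$ has value at most $\exp(-c(\log N)^{5/4})$.

No constraint qualification is imposed on the unperturbed data.

Section 2 gives examples which delimit these results and fixes the regularity conditions. Section 3 shows that approximate feasibility in a prescribed region implies, with high probability, exact and regular feasibility near that region. Sections 4, 5 and 6 prove the three results.

Gradients are rows, and $F_S=(F_k)_{k\in S}$. For a matrix $Y$ with $d$ rows, its singular values $\mathrm{sv}_1(Y)\le\dots\le\mathrm{sv}_d(Y)$ are the square roots of the eigenvalues of $YY^T$. We put $\mathrm{sv}_i(Y)=\infty$ for $i>d$.

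We now turn to earlier work. The smoothing method goes back to Luo, Pang and Ralph [9] and Facchinei, Jiang and Qi [7]. Rates were obtained in [3] and by Ralph and Wright [11]; see Lämmel and Shikhman [8] for a recent generic analysis of the Scholtes regularization. The underlying genericity theorems are due to Spingarn and Rockafellar [15] and Scholtes and Stöhr [13]. These results leave their constants unspecified. In the worst case, points with doubly exponentially small infeasibility can be far better than every feasible point; see Bienstock, Del Pia and Hildebrand [2].

Model (1) belongs to smoothed analysis, introduced by Spielman and Teng [14]. Polynomial conditioning is known there for linear programs [5] and, by Beier and Vöcking [1], for binary programs with perturbed linear objectives and inequalities. Erickson, van der Hoog and Miltzow [6] obtain logarithmic precision for geometric recognition problems and for problems with resource augmentation. The bounds for real polynomial systems in [4] treat all zeros at once and involve the exponentially large Bézout number.

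We borrow the isolation argument of [10], the one-coefficient arguments of [1], the familiar estimate of singular values by exposing one column (*cf.* [12]), and the Kac–Rice method of counting zeros. The main additional difficulty is that equations and complementarity constraints are not monotone in their right-hand sides.

REMARK 1.1 The theorems concern the precision needed, not the cost of finding a global minimizer of $P_\tau$. The perturbation (1) does not preserve special structure, such as that of a lower level KKT system. We have not optimized the exponents.

## 2. Motivating examples and regularity conditions

For sufficiently smooth data, qualitative genericity needs only constant perturbations of the constraints and a linear perturbation of $f$. These do not suffice for our purpose.

EXAMPLE 2.1 Take variables $y\in\mathbb R$ and $z_1,\dots,z_\nu\in\mathbb C=\mathbb R^2$, one pair $r=y+b$, $s=1+b'$, and the equations

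$$z_1=e^{iy}+b_1,\qquad z_{k+1}=E(z_k)+b_{k+1}.$$

Here $E$ is smooth, $E(z)=z^2/|z|^2$ for $|z|\ge1/2$, and all constants $b,b',b_k$ have modulus at most $1/10$. Both $\mathcal F$ and $\mathcal F_\tau$ are single points, whose $y$-components differ by $\tau/s$. From $z_k$ to $z_{k+1}$, the difference of their lifted arguments is multiplied by a factor in $[1.8,2.3]$.

For large $\nu$ and $(2/3)^\nu\le\tau\le1/2$, one of these differences therefore lies in $[1,2.3]$. After dividing the variables by $2\sqrt n$ to fit the unit ball, we have $\|\bar x_\tau-\bar x\|\ge1/(4\sqrt n)$ for every objective.

The results of [3] also cover local minimizers and the Hausdorff distance of the feasible sets. For these, exponentially small $\tau$ can be necessary even under (1).

EXAMPLE 2.2 Let $n$ be large, $\sigma=n^{-10}$ and $d=1/(2\sqrt n)$. Take $r_i^0=d+x_i$, $s_i^0=d-x_i$ for $i<n$, and $r^0_n=x_n$, $s^0_n=-x_n$. With probability tending to one, all perturbations and their gradients are at most $n^{-6}$. The functions $u=r_n-s_n$ and $v=r_n+s_n$ are independent, and the last pair of $P_\tau$ reads $v=\sqrt{u^2+4\tau}$.

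A sign vector $\xi\in\{\pm1\}^{n-1}$ selects one function $y_i$ from each of the other pairs. The system $y=0$, $u=0$ has a solution $x^\xi$ within $n^{-4}$ of $(d\xi,0)$, and $x^\xi$ is independent of $v$. Choose $Z\ge e^{cn}$ sign vectors with pairwise inner products at most $(n-1)/2$. The Gaussians $v(x^\xi)/\sigma$ have variances in $[2,6]$ and uniformly bounded pairwise joint densities. So the number of $\xi$ with $0<v(x^\xi)<\sigma/Z$ has mean at least $c$ and second moment at most $C$. It is therefore positive with probability bounded away from zero.

Within distance $d/2$ of such a point we have $|v-v(x^\xi)|\le(\|y\|+|u|)/n^3$. Hence $\mathcal F$ has two isolated points exponentially close to $x^\xi$, and they are local minimizers of any $f$. For $Z^{-2}\le\tau\le n^{-2}$, a point of $\mathcal F_\tau$ in this ball would satisfy $\|y\|\le8n\tau$ and thus $v<\sqrt{u^2+4\tau}$. So $\mathcal F_\tau$ misses the ball.

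If the last pair is replaced by the equations $r_n=s_n=0$, then $x^\xi$ is feasible up to $1/Z$, while almost surely $\mathcal F=\emptyset$. This explains the assumption $p+m\le n$.

A *branch* is a set $S\subset\{1,\dots,M\}$ consisting of the indices of all $h_l$ and of exactly one function from each pair. Thus $|S|\le n$. In what follows, $k\notin S$ refers to constraint indices only. A point $x\in X$ is called

- *$\varepsilon$-feasible* if, for some branch, $|F_k(x)|\le\varepsilon$ for $k\in S$ and $F_k(x)\ge-\varepsilon$ for $k\notin S$;
- *$\kappa$-regular* if, for some branch, $F_S(x)=0$, $F_k(x)\ge\kappa$ for $k\notin S$, and $\mathrm{sv}_1(\nabla F_S(x))\ge\kappa$.

The points of $\mathcal F_\tau$ are $\sqrt\tau$-feasible. We call P *confined* if all $1/N$-feasible points lie in the closed unit ball $X_1$. This replaces the compactness assumption of [3]. It holds, for instance, if $g_1^0=2-4\|x\|^2$ and the perturbation of $g_1$ is at most 1 on $X$.

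Let $T$ index the constraint functions vanishing at $\bar x\in\mathcal F$. Let $T^+\subset T$ index the active $g_j$ and both functions of each pair with $r_i(\bar x)=s_i(\bar x)=0$. We call $\bar x$ *$\kappa$-nondegenerate* if

- (N1) $F_k(\bar x)\ge\kappa$ for $k\notin T$;
- (N2) $\mathrm{sv}_1(\nabla F_T(\bar x))\ge\kappa$;
- (N3) $\nabla f(\bar x)=\sum_{k\in T}\gamma_k\nabla F_k(\bar x)$ with $\gamma_k\ge\kappa$ for $k\in T^+$;
- (N4) $\nabla^2\big(f-\sum_{k\in T}\gamma_kF_k\big)(\bar x)\succeq\kappa I$ on $\ker\nabla F_T(\bar x)$.

The last three conditions quantify MPEC-LICQ, MPEC-SC and MPEC-SOC.

**Conventions.** An implication holds *except with probability $\delta$* if the event that it fails has probability at most $\delta$. All events below are built from projections of Borel sets, and choices are made by fixed measurable rules.

Each proof in Sections 3–5 has a small parameter $\theta\le N^{-C_0}$, called $\varepsilon$ in Section 3. We write $a\lesssim b$ for $a\le(N\log(1/\theta))^Cb$. Taking the universal constant $C_0$ large makes these factors smaller than any prescribed power $\theta^{-c}$. Except with probability $\theta^2$, all coefficients in (1) have modulus at most $N\log(1/\theta)$. Then the $F_k$ and their derivatives up to order three are $\lesssim1$. Deterministic estimates are made on this event, but we never condition on it.

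LEMMA 2.1 *Let $G$ be $C^1$ on the ball $\|x-z\|\le R$. Let $Y$ be a matrix with $\mathrm{sv}_1(Y)\ge\lambda>0$ and $\|\nabla G-Y\|\le\lambda/2$ on the ball. If $\|G(z)\|\le\lambda R/2$, then $G$ has exactly one zero $x$ in the ball with $x-z$ in the row space of $Y$, and $\|x-z\|\le2\|G(z)\|/\lambda$.*

PROOF. With the pseudoinverse $Y^+$, the map $x\mapsto x-Y^+G(x)$ is a contraction with factor $1/2$ of this part of the ball into itself. □

LEMMA 2.2 *(a) Condition on the restrictions of all $F_k$ to a hyperplane $\{x_j=u\}$, and let $x\in X$ be a point of it determined by these restrictions. Then the numbers $\partial_jF_k(x)$ and $\partial_i\partial_jF_k(x)$, for all $i,k$, are jointly Gaussian with covariance $\succeq N^{-C}I$.*

*(b) Let column $j$ of a matrix $Y$ be Gaussian with covariance $\succeq N^{-C}I$, and let the other columns be fixed. Let $0<\lambda_1\le\dots\le\lambda_e$ and $\zeta>0$. Consider the event that $\mathrm{sv}_i(Y)\le\lambda_i$ for $i\le e$, and $\|Yv\|\le\lambda_1$ for some unit vector $v$ with $|v_j|\ge\zeta$. Its probability is at most $\prod_{i\le e}(N^C\lambda_i/\zeta)$.*

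PROOF. (a) The Taylor coefficients of the perturbations at $x$ are the image of $(b,A,Q)$ under a linear map whose inverse has norm at most $N^C$. The restrictions correspond exactly to the Taylor coefficients not involving $x_j$. A lower bound on a covariance matrix passes to its Schur complements.

(b) Let $Y'$ be $Y$ without column $Y_j$, and let $y_1,\dots,y_e$ be orthonormal left singular vectors of $Y'$ for its smallest singular values. These vectors are fixed. On the event, $\|y_i^TY'\|\le\mathrm{sv}_i(Y)\le\lambda_i$, and hence $|y_i^TY_j|\le2\lambda_i/\zeta$. □

## 3. The behavior of the feasible set

By Example 2.2, an individual nearly feasible point need not be stable. We show that a *prescribed region* containing a nearly feasible point is nevertheless likely to be close to a regular point. Fix a nonrandom compact set $D\subset X_1$ and $\varepsilon\le N^{-C}$, and put

$$t=\varepsilon^{0.33},\qquad\lambda=\varepsilon^{0.49}.$$

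We first separate the branches, then reduce the rank defect to one, and finally solve the one remaining equation.

LEMMA 3.1 *Except with probability $\lesssim t$, if $D$ contains an $\varepsilon$-feasible point, then there are $x\in D$ and a branch $S$ with*

$$|F_k(x)|\le\varepsilon\ \ (k\in S),\qquad F_k(x)\ge3t\ \ (k\notin S).\tag{2}$$

PROOF. For $k=1,\dots,M$ in turn, raise the lower bound imposed on $F_k$ when $k\notin S$ from $-\varepsilon$ to $3t$. Suppose that step $k$ removes the last solution $(x,S)$. Consider the pairs $(x,S)$ with $x\in D$ and $k\notin S$ that satisfy the current conditions on all other functions. The maximum of $F_k$ over these pairs lies in $[-\varepsilon,3t)$. This maximum is $b_k$ plus a quantity independent of $b_k$. So the event has probability at most $4t/\sigma$. □

Put $\bar\nu=3+\lceil n\log_2(2/\varepsilon^2)\rceil\lesssim1$. For $2\le\nu\le\bar\nu$, let $V_\nu$ be the set of $x$ with $d(x,D)\le\nu\sqrt\varepsilon$ such that, for some branch,

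$$|F_k(x)|\le\nu\varepsilon\ \ (k\in S),\qquad F_k(x)\ge3t-\nu\sqrt\varepsilon\ \ (k\notin S).$$

This branch is unique, and we write $J(x)=\nabla F_S(x)$.

LEMMA 3.2 *Except with probability $\lesssim\varepsilon^{0.3}$, if (2) holds at some point of $D$, then some $x\in V_{\bar\nu}$ has $\mathrm{sv}_1(J(x))>\lambda$ or $\mathrm{sv}_2(J(x))>t$.*

PROOF. We may assume $p+m\ge2$. Let $W_{\nu j}$ consist of the $x\in V_\nu$ for which $\mathrm{sv}_1(J(x))\le\lambda$, $\mathrm{sv}_2(J(x))\le t$, and $\|J(x)v\|\le\lambda$ for a unit vector $v$ with $v_j=\|v\|_\infty$. Let $\alpha(u)$ and $\beta(u)$ be the $(n-1)$-volumes of the slices of $V_\nu$ and $W_{\nu j}$ at $x_j=u$, with $0/0=0$.

The restrictions of the $F_k$ to this hyperplane determine the slice of $V_\nu$, the branches at its points, and all columns of $J$ except column $j$. Lemma 2.2 and Fubini's theorem give

$$\mathbb E\int_{-2}^2\frac{\beta(u)}{\alpha(u)}\,du\lesssim\lambda t.\tag{3}$$

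Next we claim that, with $\ell=\varepsilon^{0.52}$ and $|\cdot|$ denoting volume,

$$\ell\,\beta(u)\le3|V_{\nu+1}|.\tag{4}$$

Let $U$ be an axis-parallel cube of side $2n\ell$ in the hyperplane which contains a point of $W_{\nu j}$, with vector $v$. All points $x\in U\cap V_\nu$ have the same branch $S$, and $\|J(x)v\|\lesssim\lambda$. Move these points to $x+av/v_j$, where $0\le a\le\ell$. This changes $F_S$ by $\lesssim\ell\lambda=\varepsilon^{1.01}$. It changes the position and the other functions by $\lesssim\ell$.

The moved points thus lie in $V_{\nu+1}$. They fill a set of volume $\ell|U\cap V_\nu|$ which projects into the concentric cube $U^+$ of side $2(n+1)\ell$. Consequently, for every position of $U$, the number $\ell|U\cap W_{\nu j}|$ is at most the volume of the part of $V_{\nu+1}$ over $U^+$. Integration over the center of $U$ gives (4), since $(1+1/n)^{n-1}\le3$.

Now suppose that (2) holds and the conclusion fails. The set $V_2$ contains a ball of radius $\varepsilon^2$, and $V_{\bar\nu}\subset X$. So $|V_{\nu+1}|\le2|V_\nu|$ for some $\nu<\bar\nu$. Since $J$ has at most $n$ rows, the sets $W_{\nu j}$ cover $V_\nu$. Choose $j$ with $|W_{\nu j}|\ge|V_\nu|/n$.

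The slices with $\beta/\alpha>1/(2n)$ contribute at least $|V_\nu|/(2n)$ to $|W_{\nu j}|$. By (4), the corresponding values of $u$ have measure at least $\ell/(12n)$. Hence $\int\beta/\alpha\ge\ell/(24n^2)$. By (3) and Markov's inequality, this occurs for some $\nu,j$ with probability $\lesssim\lambda t/\ell=\varepsilon^{0.3}$. □

Put $\rho=\varepsilon^{0.34}$ and $\omega=\varepsilon^{0.98}$, and let $u_0\in\rho\mathbb Z\cap[-2,2]$. An *arc of type $(i,j,u_0)$* is a $C^1$-curve $\Gamma:[u_0-\rho,u_0+2\rho]\to X$ with $\Gamma_j(u)=u$, $\|\Gamma'\|\le2n$ and $d(\Gamma(u),D)\le\varepsilon^{1/4}$, along which

$$F_{S\setminus i}=0,\qquad\mathrm{sv}_1(\nabla F_{S\setminus i})\ge\rho,\qquad F_k\ge t\ \ (k\notin S)$$

for some fixed branch $S\ni i$. The family of arcs of a given type does not depend on $F_i$.

LEMMA 3.3 *Except with probability $\lesssim\varepsilon^{0.3}$, the following holds for all types. If some arc has $|F_i(\Gamma(u_1))|\le\omega$ at a point $u_1\ge u_0+\rho$, then some arc contains an $\varepsilon^2$-regular point.*

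PROOF. Fix one of the $\lesssim1/\rho$ types. Call an arc *crossing* if $F_i$ takes on it both a value $\ge\omega$ and a value $\le-\omega$.

Condition on $b_i+u_0A_{ij}$ and on all coefficients other than $b_i,A_{ij}$. Then $a=A_{ij}$ is Gaussian with variance at least $\sigma^2/5$. Replacing $a$ by $a'$ adds $(a'-a)(u-u_0)$ to $F_i(\Gamma(u))$, for every arc.

Suppose that at $a$ an arc $\Gamma$ satisfies the hypothesis, but no arc is crossing. Then either $F_i>-\omega$ or $F_i<\omega$ throughout $\Gamma$. In the first case, evaluation at $u_1$ and $u_0-\rho$ shows that $\Gamma$ is crossing for all $a'\le a-2\omega/\rho$. In the second case it is crossing for all $a'\ge a+2\omega/\rho$. So the exceptional values of $a$ form two sets of diameter at most $2\omega/\rho$. Summed over all types, their probability is $\lesssim\omega/\rho^2=\varepsilon^{0.3}$.

Now condition instead on everything except $b_i$, and divide the $b_i$-axis into intervals of length $\omega$. For each interval in which a crossing occurs, fix an arc that is crossing at some point of that interval. Then $F_i\circ\Gamma$ has a zero for every $b_i$ in the interval. The values of $b_i$ for which some zero has $|(F_i\circ\Gamma)'|\le\varepsilon^{1.3}$ have measure at most $3\rho\varepsilon^{1.3}$. The maxima of the Gaussian density over the intervals have sum $\lesssim1/\omega$. Summed over all types, these values have probability $\lesssim\varepsilon^{1.3}/\omega=\varepsilon^{0.32}$.

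In the remaining case we have a zero with $|\nabla F_i\,\Gamma'|>\varepsilon^{1.3}$ and $\nabla F_{S\setminus i}\Gamma'=0$. For a unit vector $y$ this gives

$$\|y^T\nabla F_S\|\ge\max\big\{|y_i|\varepsilon^{1.3}/(2n),\ \rho\|y_{S\setminus i}\|-|y_i|\,\|\nabla F_i\|\big\}\gtrsim\varepsilon^{1.64}.$$

So the zero is $\varepsilon^2$-regular. □

THEOREM 3.1 *Let $p+m\le n$, let $D\subset X_1$ be a nonrandom compact set, and let $0<\varepsilon\le N^{-C}$. Except with probability $\varepsilon^{1/4}$, if $D$ contains an $\varepsilon$-feasible point, then there is an $\varepsilon^2$-regular point within distance $\varepsilon^{1/4}$ of $D$.*

PROOF. Exclude the exceptional events of the three lemmas, and take $x\in V_{\bar\nu}$ from Lemma 3.2, with branch $S$. If $\mathrm{sv}_1(J(x))>\lambda$, Lemma 2.1 with $R=\sqrt\varepsilon$ gives the required point.

Otherwise $\mathrm{sv}_1\le\lambda$ and $\mathrm{sv}_2>t$. Let $y$ be a unit left singular vector for $\mathrm{sv}_1$, and choose $i\in S$ with $|y_i|\ge n^{-1/2}$. A unit vector with vanishing $i$-th entry has distance at least $|y_i|$ from $\mathbb Ry$. Therefore $\mathrm{sv}_1(\nabla F_{S\setminus i}(x))\ge t/\sqrt n$. Lemma 2.1 gives a zero $x^1$ of $F_{S\setminus i}$ with $\|x^1-x\|\lesssim\varepsilon/t$. Moreover

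$$|y_iF_i(x^1)|=|y^TF_S(x^1)|\lesssim\varepsilon+\lambda\varepsilon/t+(\varepsilon/t)^2\lesssim\varepsilon,$$

so $|F_i(x^1)|\le\omega$.

As $|S\setminus i|<n$, the matrix $\nabla F_{S\setminus i}(x^1)$ has a kernel vector $v$ with $v_j=1=\|v\|_\infty$ for some $j$. Its column $j$ is a combination of the others with coefficients in $[-1,1]$. Deleting that column thus leaves a matrix $Y$ with $\mathrm{sv}_1(Y)\gtrsim t$.

For $|a|\le3\rho$ we have $\|F_{S\setminus i}(x^1+av)\|\lesssim\rho^2$. Lemma 2.1, applied with $Y$ and $R=\rho$ in the variables other than $x_j$, gives zeros $x^1+av+w(a)$ of $F_{S\setminus i}$ with $w(0)=0$. By the Implicit Function Theorem, $w$ is $C^1$ and $\|w'\|\lesssim\rho/t$. Choose $u_0\in\rho\mathbb Z$ with $x^1_j\in[u_0+\rho,u_0+2\rho]$. These zeros contain an arc of type $(i,j,u_0)$ through $x^1$, and Lemma 3.3 applies. □

## 4. Convergence results for the value function and for the solutions of $P_\tau$

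We apply Theorem 3.1 to the sublevel sets of $f$.

THEOREM 4.1 *Let $p+m\le n$, $0<\theta\le N^{-C}$ and $\varepsilon=\theta^{24}$. Except with probability $\theta$, if P is confined and has an $\varepsilon$-feasible point, then P is feasible and the following statements hold for all global minimizers.*

*(a) Every $\varepsilon$-feasible point $x$ has $f(x)\ge\varphi-\theta$. If also $f(x)\le\varphi+\theta^4$, then $\|x-\bar x\|\le\theta$.*

*(b) For all $0<\tau\le\theta^{168}$, the program $P_\tau$ is feasible, and*

$$|\varphi_\tau-\varphi|\le\theta,\qquad\|\bar x_\tau-\bar x\|\le\theta.$$

PROOF. Let $\mathcal G$ be the set of $\varepsilon$-feasible points in $X_1$, and put $\psi=\min_{\mathcal G}f$. Condition on $f$, which is independent of the constraints. Apply Theorem 3.1 to the sets $\{x\in X_1\mid f(x)\le v\}$ with $v\in\theta^4\mathbb Z$. There are $\lesssim\theta^{-4}$ different such sets. So except with probability $\lesssim\theta^2$, there is an $\varepsilon^2$-regular point $z$ with $f(z)\le\psi+2\theta^4$. As P is confined, $z\in X_1$ and

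$$\psi\le\varphi\le\psi+2\theta^4.\tag{5}$$

Let $S$ be the branch of $z$, and let $\tau\le\theta^{168}=\varepsilon^7$. For $k\in S$ put $G_k=F_k-\tau/F_{k'}$ if $F_k$ has a complementarity partner $F_{k'}$, and $G_k=F_k$ otherwise. We have $\|G(z)\|\lesssim\varepsilon^5$. On the ball of radius $\varepsilon^{5/2}$ around $z$, the functions outside $S$ are at least $\varepsilon^2/2$, and $\|\nabla G-\nabla F_S(z)\|\lesssim\varepsilon^{5/2}$. Lemma 2.1 gives a point of $\mathcal F_\tau$ in this ball. Since $\mathcal F_\tau\subset\mathcal G$,

$$\psi\le\varphi_\tau\le\psi+3\theta^4.\tag{6}$$

By (5) and (6), it remains to show that $\{x\in\mathcal G\mid f(x)\le\psi+3\theta^4\}$ has diameter at most $\theta$. Put $\zeta=\theta/(2\sqrt n)$. If the diameter is larger, then for some $j$ and $u\in\zeta\mathbb Z$,

$$\Big|\min_{x\in\mathcal G,\ x_j\ge u+\zeta}f(x)-\min_{x\in\mathcal G,\ x_j\le u}f(x)\Big|\le3\theta^4.$$

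The set $\mathcal G$ does not depend on $A_{0j}$. As a function of $A_{0j}$, the difference of the minima increases with slope at least $\zeta$. Summing over $j$ and $u$, the event has probability $\lesssim\theta^4/\zeta^2\lesssim\theta^2$. □

Letting $\theta\to0$ shows that a confined feasible program almost surely has a unique global minimizer.

## 5. Nondegeneracy of the global minimizer and the rate $\sqrt\tau$

The regular point found above is only nearly optimal. We now study $\bar x$ itself, for P confined and feasible.

Almost surely its active set satisfies $|T|\le n$, because a Lipschitz image of $X$ is a null set in $\mathbb R^{n+1}$. Put $T_0=T\cup\{0\}$. The point $\bar x$ minimizes $f$ locally on $\{F_T=0\}$. So there are Fritz John multipliers $\mu\in\mathbb R^{T_0}$, which we normalize by $\mu_{k_0}=1=\|\mu\|_\infty$. With $\mu'=(\mu_k)_{k\ne k_0}$, the point $(\bar x,\mu')$ is a zero of

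$$\Phi(x,\mu')=\Big(\sum_{k\in T_0}\mu_k\nabla F_k(x)^T,\ F_T(x)\Big).$$

Let $K$ be the square Jacobian of $\Phi$ at this zero. Let $a(\theta)$ be the number of inactive constraints with $F_k(\bar x)\le\theta$. In the next two lemmas, $\theta\le N^{-C}$, $w\ge1$ is a fixed integer, and we consider the event

$$\text{P is confined and feasible, and }\ N^{a(\theta)}\le\theta^{-w}.\tag{7}$$

On this event, approximate values of the $F_k(\bar x)$ with error at most $\theta/2$ determine a list of at most $\theta^{-w}$ candidates for $T$. Indeed, $T$ arises from the set of indices with approximate value at most $\theta/2$ by deleting at most $w\log(1/\theta)/\log N$ elements.

LEMMA 5.1 *There is a universal integer $C_1$ such that, except with probability $C\theta$, (7) implies that $K$ has at most $C_1w$ singular values $\le\theta^5$.*

PROOF. Apply Theorem 4.1 with $\theta^7$ in place of $\theta$, and put $\eta=\theta^{168}$. Let $\hat x$ minimize $f$ over the $\eta$-feasible points of the grid $\eta^2\mathbb Z^n$, with ties broken lexicographically. Rounding $\bar x$ shows that $f(\hat x)\le\varphi+\eta$. Hence $\|\hat x-\bar x\|\le\theta^7$.

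For each $j$, the point $\hat x$ is also the best $\eta$-feasible grid point in the hyperplane $\{x_j=\hat x_j\}$. At most $\theta^{-C}$ grid hyperplanes meet $X$. For a fixed hyperplane, the restrictions of the $F_k$ to it determine its best point and the resulting list for $T$. We may therefore use Lemma 2.2 at $\hat x$, at the cost of a factor $\theta^{-C-w}$ in the probability.

Suppose that $\mathrm{sv}_{e_1}(\nabla F_T(\hat x))\le\theta$. Since $|T|\le n$, there is a unit vector $v$ with $\|\nabla F_T(\hat x)v\|\le\theta$, and $|v_j|\ge n^{-1/2}$ for some $j$. By Lemma 2.2, this has probability at most $\theta^{-C-w}\theta^{e_1/2}$. Choose $e_1=Cw$ so that the bound is at most $\theta$, and exclude this event.

For each $j$, the matrix $\nabla F_{T_0}(\hat x)$ without column $j$ then has at most $e_1+1$ singular values $\le\theta$. Its product with $\mu^T$ is $\lesssim\theta^7$. So $\mu$ is within distance $\lesssim\theta^6$ of the span of the corresponding left singular vectors. A net in this span gives a list of at most $\theta^{-6(e_1+1)}$ vectors $\hat\mu$ of norm at least $1/2$, one of which is within $\theta^5$ of $\mu$. This list, too, is determined by $T$ and the restrictions. Consider the symmetric matrix

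$$\hat K=\begin{pmatrix}\sum_k\hat\mu_k\nabla^2F_k(\hat x)&\nabla F_T(\hat x)^T\\ \nabla F_T(\hat x)&0\end{pmatrix}.$$

Up to a permutation of columns and an error $\lesssim\theta^5$, it differs from $K$ in at most one column.

Suppose that $K$ has more than $e_2>e_1$ singular values $\le\theta^5$. Then $\|\hat Kv\|\le\theta^4\|v\|$ on a subspace of dimension $e_2$. If all unit vectors in this subspace had $x$-part of norm at most $\theta^2$, their remaining parts would give $\mathrm{sv}_{e_2}(\nabla F_T(\hat x))\le\theta$, which is excluded. So one of them has $|v_j|\ge\theta^2/\sqrt n$ for some $j\le n$.

Let $Y$ be $\hat K$ without row $j$. By symmetry, $\mathrm{sv}_{e_2-1}(Y)\le\theta^4$. For fixed $T$ and $\hat\mu$, the restrictions determine all columns of $Y$ except column $j$. By Lemma 2.2(a), that column has covariance $\succeq N^{-C}I$. Lemma 2.2(b) bounds the total probability by

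$$\theta^{-C-w}\,\theta^{-6(e_1+1)}\,\theta^{e_2-1}.$$

This is at most $\theta$ for $e_2=C_1w$ with $C_1$ large. □

LEMMA 5.2 *There is a universal $C_2\ge2$ such that, except with probability $C\theta$, (7) implies*

$$a(\theta^{C_2})<w,\qquad\mathrm{sv}_1(K)\ge\theta^{C_2w},\qquad|\mu_k|\ge\theta^{C_2w}\ \ (k\in T_0).$$

PROOF. Put $\lambda=\theta^5$, $e=C_1w$ and $\eta=\lambda^{96}$. Exclude the exceptional events of Lemma 5.1 and of Theorem 4.1 with $\lambda^4$ in place of $\theta$.

*Localization.* Let $\tilde F$ arise from $F$ by adding independent centered Gaussians of standard deviation $\eta^2$ to the coefficients in (1). Except with probability $\theta$, the differences $F_k-\tilde F_k$ and their gradients are $\lesssim\eta^2$. Given $\tilde F$, the coefficients of $F$ are independent Gaussians with a common standard deviation $\varsigma\ge\eta^2/2$.

Let $\tilde x$ minimize $\tilde F_0$ over the points that are $\eta/2$-feasible for $\tilde F$. One of these points is $\bar x$. Thus $\tilde x$ is $\eta$-feasible for P and $f(\tilde x)\le\varphi+\eta$, so $\|\tilde x-\bar x\|\le\lambda^4$. In particular, $\tilde F$ determines a list for $T$.

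Since $\|K(0,y)\|=\|y^T\nabla F_{T_0\setminus k_0}(\bar x)\|$, the matrix $\nabla\tilde F_{T_0}(\tilde x)$ has at most $e+1$ singular values $\le\lambda/2$. Its product with $\mu^T$ is $\lesssim\lambda^4$. So $\mu$ is within distance $\lesssim\lambda^3$ of a known subspace of dimension at most $e+1$. Altogether, $\tilde F$ determines at most $\theta^{-Cw}$ triples $(T,k_0,\mathcal B)$, with $\mathcal B$ a ball of radius $\lambda^2$, one of which is correct and contains $(\bar x,\mu')$. We keep only balls on which $x\in X$ and $\|\mu'\|_\infty\le2$.

*Counting zeros.* Fix $\tilde F$ and a triple. Condition also on all coefficients except

$$\xi=\big((A_{k_0j})_j,\ b_T\big)\qquad\text{and}\qquad b_k\ \ (k\notin T).$$

We may assume that the conditioned coefficients obey the bound of Section 2. With $z=(x,\mu')$ we have $\Phi=\Phi^0(z)+U(z)\xi$. Here $U$ is the identity, except for an additional block $x^T$ in the row of $F_{k_0}$ when $k_0\ne0$. Thus $\|U^{\pm1}\|\le3$.

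The zeros of $\Phi$ are the solutions of $\Theta(z)=\xi$, where $\Theta=-U^{-1}\Phi^0$. The first and second derivatives of $\Theta$ are $\lesssim1$, and $\nabla\Theta=-U^{-1}\nabla\Phi$ at a zero. We may discard $\mathcal B$ unless it contains a point $z^1$ where $\nabla\Theta$ has at most $e$ singular values $\le\lambda/3$.

Let $Z$ be spanned by the corresponding right singular vectors and one coordinate axis, to be chosen below. Put $d=\dim Z\le e+1$. Let $\Pi$ be the orthogonal projection onto $\nabla\Theta(z^1)Z^\perp$, let $z_Z$ be the component of $z$ in $Z$, and define $\Psi(z)=(\Pi\Theta(z),z_Z)$.

On $Z^\perp$, the matrix $\nabla\Theta(z^1)$ is bounded below by $\lambda/3$, while $\nabla\Theta$ varies by $\lesssim\lambda^2$ on $\mathcal B$. Hence $\Psi$ is a diffeomorphism onto its image, and the derivative of its inverse is $\lesssim1/\lambda$. The Jacobian of $\Theta\circ\Psi^{-1}$ has the form

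$$\begin{pmatrix}I&0\\ *&\Sigma\end{pmatrix},$$

with $\Sigma$ of order $d$ and all blocks $\lesssim1/\lambda$. Inverting this matrix shows that $\mathrm{sv}_1(\Sigma)\lesssim\lambda^{-2}\mathrm{sv}_1(\nabla\Theta)$. Thus

$$|\det\Sigma|\le\theta^{-Cw}\min\{1,\mathrm{sv}_1(\nabla\Theta)\}.$$

Let $\varrho$ be the conditional density of $\xi$. By the area formula, the expected number of zeros in a Borel set $\mathcal B'\subset\mathcal B$ is

$$\int_{\mathcal B'}\varrho(\Theta)\,|\det\nabla\Theta|\,dz\ \le\ \varsigma^{-d}\,\sup_{\mathcal B'}|\det\Sigma|\cdot\mathrm{vol}_d\{z_Z\mid z\in\mathcal B'\}.\tag{8}$$

For the inequality, change variables by $\Psi$, bound $\varrho$ by $\varsigma^{-d}$ times the density of $\Pi\xi$, and integrate that density.

Let $\kappa=\theta^{C_2w}$. Apply (8) to $\{\mathrm{sv}_1(\nabla\Theta)\le3\kappa\}$, and to $\{|\mu_k|\le\kappa\}$ with the $\mu_k$-axis included in $Z$. Each expected number is at most $\theta^{-Cw}\kappa$.

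For $\mathcal B'=\mathcal B$ the expected number is at most $\theta^{-Cw}$. These zeros do not depend on the $b_k$ with $k\notin T$. So the probability that, at some zero, $w$ constraints outside $T$ have values in $[0,\theta^{C_2}]$ is at most $\theta^{-Cw}(N\theta^{C_2}/\varsigma)^w$. For large $C_2$, the sum of all these bounds over all triples is at most $\theta$. □

THEOREM 5.1 *Let $p+m\le n$, $0<\delta\le1$ and*

$$\kappa=(\delta/N)^{E},\qquad E=\exp\big(C\sqrt{\log(q+m+2)}\big).$$

*Except with probability $\delta$, if P is confined and feasible, then its global minimizer $\bar x$ is unique and $\kappa$-nondegenerate. Moreover, for all $0<\tau\le\kappa$, the program $P_\tau$ has a unique global minimizer, and*

$$|\varphi_\tau-\varphi|+\|\bar x_\tau-\bar x\|\le\sqrt{\tau/\kappa}.$$

PROOF. *Nondegeneracy.* Put $\theta_0=(\delta/N)^C$ and $a_0=q+m$, and define

$$\theta_{i+1}=\theta_i^{C_2},\qquad w_i=\max\{1,\lceil a_i/C_2^i\rceil\},\qquad a_{i+1}=w_i-1.$$

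Then $N^{a_i}\le\theta_i^{-w_i}$ and $a(\theta_0)\le a_0$. Lemma 5.2 gives $a(\theta_i)\le a_i$ for all $i$, except with probability $\sum_iC\theta_i\le\delta/2$.

Since $a_{i+1}\le a_i/C_2^i$, we have $a_i\le(q+m)2^{-i(i-1)/2}$. Hence $a_i=0$ for some $i\le C\sqrt{\log(q+m+2)}$, and then $w_i=1$. With $\kappa_1=\theta_{i+1}$ we obtain (N1), $\mathrm{sv}_1(K)\ge\kappa_1$ and $|\mu_k|\ge\kappa_1$.

The rows $(\nabla F_T,0)$ of $K$ give (N2). The multipliers $\gamma_k=-\mu_k/\mu_0$ satisfy $|\gamma_k|\ge\kappa_1$. For $k\in T^+$, (N2) allows a feasible move that increases $F_k$ and keeps the other active functions at zero. So $\gamma_k\ge0$, and (N3) follows.

The Lagrangian Hessian is positive semidefinite on $\ker\nabla F_T$. Let $v$ be a unit eigenvector of its restriction, with eigenvalue $\beta\ge0$. The matrices $\nabla F_T$ and $\nabla F_{T_0\setminus k_0}$ have the same row space, because no $\mu_k$ vanishes. So $K(v,y)=(\mu_0\beta v,0)$ for a suitable $y$. Hence $\beta\ge\kappa_1$, which is (N4).

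*The rate.* As in [3], we use the active functions as coordinates. The constants in $O(\cdot)$ are now at most $\kappa_1^{-C}$. For $k\in T$ put $y_k=F_kF_{k'}$ if $F_k$ has an inactive partner $F_{k'}$, and $y_k=F_k$ otherwise. Let $v$ be the projection of $x-\bar x$ onto $\ker\nabla F_T(\bar x)$.

By (N1) and (N2), $(y,v)$ is a chart on a ball of radius $\kappa_1^C$. The chart and its inverse have derivatives $O(1)$ up to order three. In it, $\mathcal F_\tau$ is described by conditions on $y$ alone:

- $y_k=0$ for the equations $h_l=0$;
- $y_k=\tau$ for pairs with one active function;
- $y_k\ge0$ on $T^+$, and $y_ky_{k'}=\tau$ for pairs with two active functions.

At the origin, $\partial_vf=0$, $\partial_v^2f\succeq\kappa_1I$, and $\partial_{y_k}f\ge\kappa_1$ on $T^+$. Choose a ball for $v$ and then a box for $y$, with radii that are fixed powers of $\kappa_1$. There $f(y,\cdot)$ has a unique minimizer $v(y)=O(\|y\|)$. The function $\chi(y)=f(y,v(y))$ has first and second derivatives $O(1)$, and $\partial_k\chi\ge\kappa_1/2$ on $T^+$.

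Apply Theorem 4.1 with $\theta$ a sufficiently high fixed power of $\kappa_1$. Except with probability $\delta/2$, all global minimizers of $P_\tau$ lie in this neighborhood for $\tau\le\theta^{168}$. Taking $y_k=y_{k'}=\sqrt\tau$ for the doubly active pairs, and $y_k=0$ for the active $g_j$, gives $\varphi_\tau\le\varphi+O(\sqrt\tau)$. On the other hand, every feasible $y$ in the box satisfies

$$\chi(y)\ge\varphi+\frac{\kappa_1}2\sum_{k\in T^+}y_k-O(\tau).$$

Thus $|\varphi_\tau-\varphi|=O(\sqrt\tau)$, and $y$ and $v(y)$ are $O(\sqrt\tau)$ at every global minimizer.

For uniqueness, note that the coordinates of the active $g_j$ vanish at a minimizer. Write the doubly active pairs as $y_k=\sqrt\tau e^{t_i}$, $y_{k'}=\sqrt\tau e^{-t_i}$. Then $t$ ranges over a box. The second derivative of $\chi$ in a direction $d\ne0$ is at least

$$\sum_i\Big(\frac{\kappa_1}2(y_k+y_{k'})-O\big((y_k+y_{k'})^2\big)\Big)d_i^2.$$

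This is positive if the radius of the $y$-box is a sufficiently high power of $\kappa_1$. So the minimizer is unique. Taking $\kappa\le\kappa_1^C$ absorbs all constants. □

## 6. A lower bound for the nondegeneracy margin

Theorem 4.1 suggests that the exponent $E$ in Theorem 5.1 might be a universal constant. We show that it cannot be. The construction is a hierarchy of knapsack problems in which the unused capacity of one knapsack becomes the size of an item in another.

THEOREM 6.1 *For every sufficiently small $\sigma$ there are affine functions $F_k^0$, with $p=q=0$, $m=n$ and $N\le\sigma^{-2}$, having the following property. With probability tending to one as $\sigma\to0$, P is confined and feasible, and at its global minimizer some inactive constraint has value at most*

$$\exp\big(-c(\log N)^{5/4}\big).$$

PROOF. *The program.* Put $\Lambda=\log(1/\sigma)$ and

$$D=\lfloor\Lambda^{1/4}\rfloor,\quad B=\lceil\Lambda^3\rceil,\quad n=(B+1)^D,\quad H=n^{4D},\quad R=H^{2D}.$$

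All these numbers are $\sigma^{-o(1)}$. Consider the tree whose root has level $D$ and in which a node of level $j$ has $B$ children of each level $0,\dots,j-1$. It has $n$ nodes.

Independently for each node $k$, choose $u_k\in[\sqrt\sigma/2,H]$ with uniformly distributed logarithm. Then choose $w_k$ and $\pi_k$ independently and uniformly in $[u_k,u_k+\sqrt\sigma]$. We call these numbers the *design*. Define

$$(Gz)_i=z_i+\sum_{k\text{ child of }i}w_kz_k,\qquad V(z)=\sum_kH^{-3\,\mathrm{level}(k)}\pi_kz_k,$$

$$s^0=R^2x/\sigma,\qquad r^0=\mathbf 1-G(\sigma s^0),\qquad f^0=-V(\sigma s^0).$$

Then $N=\sigma^{-1-o(1)}$. It suffices to prove the assertion for a random design, since averaging then yields a fixed one.

Use $z=\sigma s(x)$ as coordinates, so that

$$r=\mathbf 1-Gz+e,\qquad f=-V(z)+e_0.$$

Here $e$ and $e_0$ are quadratic polynomials in $x$. Given $s$ and the design, their coefficients are independent Gaussians of variance $\sigma^2$. With probability $1-o(1)$, their mean vector has norm at most $\sigma^{2-o(1)}$. Removing this mean changes the joint law by $o(1)$ in total variation. So we may assume that $(s,e,e_0)$ is independent of the design, and we fix it.

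With probability $1-o(1)$, the coordinates $z$ are valid on $X$ and cover the ball of radius $R^2$, and $e,e_0$ have bounds and Lipschitz constants $\sigma^{1-o(1)}$ as functions of $z$. Every $1/N$-feasible point has $\|z\|_\infty\le2$, so P is confined.

For a set $T$ of nodes, consider the system $r_k=0$ $(k\in T)$, $z_k=0$ $(k\notin T)$. Its linear part is triangular, with an inverse of norm at most $(D+1)(2Hn)^D\le R$. By contraction it has exactly one solution $z^T$. Every feasible point is of this form.

*The recursion.* Put

$$\alpha_\ell=2(4B\sqrt\sigma)^\ell,\qquad\beta_\ell=\frac12\Big(\frac{\sqrt\sigma}{2n^2}\Big)^\ell,\qquad\varepsilon_\ell=\frac{\sqrt\sigma\,\beta_\ell}{n^2}=2\beta_{\ell+1}.$$

For $\ell\le D$ we have $\alpha_\ell\le H\beta_\ell$. We construct sets $T_\ell$ of nodes of level below $\ell$, depending only on the design at those levels, such that

$$c_k:=r_k(z^{T_\ell})\in[\beta_\ell,\alpha_\ell]\qquad\text{for all nodes of level}\ge\ell.\tag{9}$$

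This holds for $T_0=\emptyset$. The $c_k$ do not depend on the design at levels $\ge\ell$, because $z^{T_\ell}$ vanishes there.

Assume (9), and let $T$ agree with $T_\ell$ below level $\ell$. Then $z^{T_\ell}$ satisfies each equation for $T$ up to $\alpha_\ell$, so $\|z^T-z^{T_\ell}\|\le\sigma^{-o(1)}\alpha_\ell$. Write $\approx$ for equality up to $\sigma^{1-o(1)}\alpha_\ell$. Such errors are $o(H^{-3\ell}\varepsilon_\ell)$. The values of $e$ and $e_0$ at the two points agree in this sense. By triangularity, so do their coordinates below level $\ell$. At $z^T$ we therefore have

$$r_i+z_i+\sum_{\substack{k\text{ child of }i\\ \mathrm{level}(k)\ge\ell}}w_kz_k\approx c_i\qquad(\mathrm{level}(i)\ge\ell).\tag{10}$$

For nodes of level $\ell$ the sum is empty.

Each node $i$ of level above $\ell$ defines a knapsack with capacity $c_i$. Its items are its $B$ children $k$ of level $\ell$, with weights $w_kc_k$ and profits $\pi_kc_k$. The *leftover* of a set of items is the capacity minus its weight. Its *loss* is the optimal profit minus its profit. We claim that, except with probability $CB/n^2$:

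(i) the optimal set has leftover at least $\varepsilon_\ell$, and every other set with leftover at least $-\varepsilon_\ell$ has loss at least $\varepsilon_\ell$;

(ii) every set satisfies $\text{leftover}\le\text{loss}+3B\sqrt\sigma\,\alpha_\ell$.

Claim (i) is the gap argument of [1], which we recall. Given the $u_k$, the weights and profits are independent, with densities at most $1/(\sqrt\sigma\beta_\ell)$. Suppose the best sets for the capacities $c_i\pm\varepsilon_\ell$ differ. Then the heavier one contains an item $k$ missing from the lighter one. Consider the best set without $k$ for capacity $c_i-\varepsilon_\ell$, and the lightest more profitable set containing $k$. Neither depends on $w_k$, and the weight of the latter lies within $\varepsilon_\ell$ of $c_i$. This has probability at most $2/n^2$ for each $k$.

Similarly, for capacity $c_i+\varepsilon_\ell$, the best profits with and without $k$ differ by $\pi_kc_k$ plus a term independent of $\pi_k$. They are within $\varepsilon_\ell$ of each other with probability at most $2/n^2$. This proves (i).

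For (ii), divide $(0,\alpha_\ell]$ from the top into intervals with endpoint ratio $\sqrt2$, stopping at the first interval below $\sqrt\sigma\alpha_\ell$. Each number $u_kc_k$ falls in each of these $O(\Lambda)$ intervals with probability at least $c/\Lambda$. Except with probability $e^{-c\Lambda^2}$, all intervals are hit. Choose one number from each. Consecutive choices have ratio at most two, so greedy packing fills any capacity in $[0,\alpha_\ell]$ up to $\sqrt\sigma\alpha_\ell$.

Apply this to the capacity $\max\{0,c_i-B\sqrt\sigma\alpha_\ell\}$. The resulting set is feasible for the true weights, so the optimal profit is at least $c_i-(B+1)\sqrt\sigma\alpha_\ell$. The weight and profit of any set differ by at most $B\sqrt\sigma\alpha_\ell$, and (ii) follows.

There are at most $n/B$ knapsacks over all stages, so the total failure probability is $O(1/n)$. Let $T_{\ell+1}$ consist of $T_\ell$ and the optimal sets. By (10), (i) and (ii), it satisfies (9). The final point $z^{T_D}$ is feasible, because (10) at stage $\mathrm{level}(k)$ gives $r_k+z_k>0$ for every $k$.

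*Optimality.* Let $z^T$ be feasible, and suppose that $T$ first differs from $T_D$ at a level $\ell<D$. By (10), its choices in the knapsacks of stage $\ell$ have leftovers at least $-\varepsilon_\ell$. By (i), their total loss satisfies $\Delta\ge\varepsilon_\ell$. By (10) and (ii), the coordinates of $z^T$ above level $\ell$ have sum at most

$$\Delta+4nB\sqrt\sigma\alpha_\ell\le n^5H\Delta.$$

They contribute at most $H^{-3\ell-3}\cdot2H\cdot n^5H\Delta\le H^{-3\ell}\Delta/2$ to $V$. The corresponding contribution of $z^{T_D}$ is nonnegative. At level $\ell$, however, $z^T$ loses $H^{-3\ell}\Delta$, up to negligible errors. Hence $f(z^T)>f(z^{T_D})$.

Every global minimizer therefore has a pattern that agrees with $T_D$ below the root. At the root, (9) and (10) give $0<r+z\le2\alpha_D$. Since $s=z/\sigma$, the inactive function of this pair is at most $2\alpha_D/\sigma\le\sigma^{D/3}$. □

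We close with two observations.

REMARK 6.1 The proofs of Theorems 3.1 and 4.1 use only $C^2$-bounds and the affine part of the perturbation. Theorem 4.1(a) also covers the relaxation $r_is_i\le\tau$ for $\tau\le\theta^{48}$, since its feasible set contains $\mathcal F$ and consists of $\sqrt\tau$-feasible points.

REMARK 6.2 For fixed $\delta\in(0,1)$, Theorems 5.1 and 6.1 place the worst-case number of digits of the nondegeneracy margin between $c(\log N)^{5/4}$ and $\exp(C\sqrt{\log N})$. We have not determined its exact order. Nor have we decided whether the constant in front of $\sqrt\tau$ can be chosen polynomial, although the margin cannot.

## References

[1] Beier R., Vöcking B., *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput. 35, 855–881, (2006).

[2] Bienstock D., Del Pia A., Hildebrand R., *Complexity, exactness, and rationality in polynomial optimization*, arXiv:2011.08347.

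[3] Bouza G., Still G., *Mathematical programs with complementarity constraints: convergence properties of a smoothing method*, Math. Oper. Res. 32, 467–483, (2007).

[4] Cucker F., Krick T., Malajovich G., Wschebor M., *A numerical algorithm for zero counting. II: Distance to ill-posedness and smoothed analysis*, arXiv:0909.4101.

[5] Dunagan J., Spielman D.A., Teng S.-H., *Smoothed analysis of condition numbers and complexity implications for linear programming*, Math. Program. 126, 315–350, (2011).

[6] Erickson J., van der Hoog I., Miltzow T., *Smoothing the gap between NP and ∃R*, arXiv:1912.02278.

[7] Facchinei F., Jiang H., Qi L., *A smoothing method for mathematical programs with equilibrium constraints*, Math. Program. 85, 107–134, (1999).

[8] Lämmel S., Shikhman V., *On stability of the Scholtes regularization for mathematical programs with complementarity constraints*, arXiv:2501.07383.

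[9] Luo Z.-Q., Pang J.-S., Ralph D., *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, (1996).

[10] Mulmuley K., Vazirani U.V., Vazirani V.V., *Matching is as easy as matrix inversion*, Combinatorica 7, 105–113, (1987).

[11] Ralph D., Wright S.J., *Some properties of regularization and penalization schemes for MPECs*, Optim. Methods Softw. 19, 527–556, (2004).

[12] Sankar A., Spielman D.A., Teng S.-H., *Smoothed analysis of the condition numbers and growth factors of matrices*, SIAM J. Matrix Anal. Appl. 28, 446–476, (2006).

[13] Scholtes S., Stöhr M., *How stringent is the linear independence assumption for mathematical programs with complementarity constraints?*, Math. Oper. Res. 26, 851–863, (2001).

[14] Spielman D.A., Teng S.-H., *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM 51, 385–463, (2004).

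[15] Spingarn J.E., Rockafellar R.T., *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res. 4, 425–430, (1979).
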